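# CUMULATIVE SLICING ESTIMATION WITH A DIVERGING STRUCTURAL DIMENSION: MINIMAX RATES AND EXACT RISK

Claude

*Autonomous unpublished manuscript*

*Abstract:* The cumulative slicing estimation (CUME) method is known to be consistent for $p=o(n)$ when the covariates are subGaussian and the signal is bounded away from zero, which forces the structural dimension $d$ to be bounded. We remove these restrictions. Let $\lambda$ be a lower bound on the nonzero eigenvalues of the standardized CUME matrix, and let $\rho=p/(n\lambda)$. Under a fourth-moment condition, the squared sine of the $k$th largest principal angle of the CUME estimate has mean at most of order $\min(1,\rho/k^2)$, and we prove a matching minimax lower bound for every $k$. The minimax squared Frobenius risk is thus of order $\min(\rho,\rho^{1/2},d)$. There are two phase transitions: uniform consistency in norm is possible if and only if $\rho\to0$, and in trace correlation if and only if $\rho/d^2\to0$. For subGaussian covariates satisfying the linearity and constant variance conditions, with $d=o(p)$ and $p=o(n)$, we also find the minimax risk with its exact constant. A tuning-free correction of the CUME method attains it.

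*Key words and phrases:* Cumulative slicing estimation, minimax risk, phase transition, principal angles, structural dimension.

## 1. Introduction

### 1.1. Background

Sufficient dimension reduction compresses a covariate $\mathbf x\in\mathbb R^p$ into linear combinations that carry all of its information about a scalar response $Y$. Its target is the central subspace $\mathcal S_{Y|\mathbf x}$, the smallest $\mathrm{span}(\mathbf B)$ for which $Y\perp\!\!\!\perp\mathbf x\mid\mathbf B^{\rm T}\mathbf x$ (Cook (1998)). Its dimension $d$ is the structural dimension.

The sliced inverse regression (Li (1991), SIR) estimates this space from the means of $\mathbf x$ within slices of $Y$. The CUME method of Zhu, Zhu and Feng (2010) avoids a choice of slices by working with
$$\boldsymbol\Sigma=\mathrm{var}(\mathbf x),\qquad \mathbf m(y)=\mathrm{cov}\{\mathbf x,I(Y\le y)\},\qquad \boldsymbol\Lambda=E\{\mathbf m(Y)\mathbf m^{\rm T}(Y)\}.$$

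Wang, Yu and Zhu (2021, Thm. 1) proved that the squared error of the estimated projection is $O_p\{\max(p,\log n)/n\}$ when $p=o(n)$, in both the spectral and the Frobenius norm. They assumed that $\mathbf x$ is subGaussian, that $\boldsymbol\Sigma$ is well conditioned, and that the $d$th eigenvalue of $\boldsymbol\Lambda$ is bounded away from zero. They also exhibited a linear model in which the method is inconsistent when $p/n$ has a limit in $(0,1)$. Liu, Zhang and Li (2026) removed the $\log n$ from the underlying matrix bound, under the same type of covariate assumptions, for a method that reduces to CUME when $Y$ is scalar and continuous.

### 1.2. Limitations of the existing theory

An eigenvalue bounded away from zero is a strong requirement. For subGaussian covariates, the $d$th standardized eigenvalue $\lambda$ is at most of order $\log(ed)/d^3$ (Proposition 1), so the requirement excludes a diverging $d$. If $\lambda$ is tracked through the Davis–Kahan inequality, the matrix bounds above give a squared Frobenius error of order $dp/(n\lambda^2)$. We will see that this is too large by a factor of at least $d/\lambda$.

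Minimax results are available for the SIR, in terms of the $d$th eigenvalue $\lambda_{\rm SIR}$ of $\mathrm{var}\{E(\mathbf x\mid Y)\}$. Lin et al. (2021) obtained the upper bound $dp/(n\lambda_{\rm SIR})$ for normal covariates and sliced stable inverse regression curves, with lower bounds for bounded $d$. Huang, Tian and Lin (2023) let $d$ diverge. They proved the lower bound $\min\{dp/(n\lambda_{\rm SIR}),1\}$ for $\lambda_{\rm SIR}\lesssim d^{-8.1}$, and the rate optimality of the SIR under a weaker stability condition.

These results concern different classes of distributions, and they neither imply ours nor follow from them. They do not decide whether the CUME method is optimal, and they give no constants. Moreover, a lower bound truncated at one cannot describe risks between $1$ and $d$, where most directions are recoverable but some are not.

### 1.3. Contributions to the literature

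We make three contributions, all expressed through $\rho=p/(n\lambda)$.

1. We bound every principal angle of the unmodified CUME estimate, for all $(n,p,d,\lambda)$. Four moments suffice. We need no smoothness of $E(\mathbf x\mid Y)$ and no bound on the ratio of the signal eigenvalues.
2. We prove matching lower bounds over the whole feasible range of $\lambda$, up to a constant factor in its endpoint. The risk grows like $\rho^{1/2}$ for $1\le\rho\le d^2$, and this regime separates two phase transitions.
3. We identify the exact asymptotic minimax risk, for bounded or diverging $d$, and give an estimate that attains it without knowing $\lambda$.

Several tools have earlier sources. Our perturbation step is a version, for individual singular values, of the projection error bound of Luo, Han and Zhang (2021). The trigonometric expansion of cumulative sums is classical (Durbin and Knott (1972)), and Portier (2016) studied inverse regression through empirical processes. The lower bounds use normal inverse models (Cook (2007)) with Gaussian priors, in the manner of Pinsker (1980). Removing a noise term from a Gram matrix is familiar from heteroskedastic principal component analysis (Zhang, Cai and Wu (2022)).

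Section 2 states the results, Section 3 evaluates the risk formula, and Section 4 concludes. The Supplementary Material that follows contains all proofs.

## 2. Main Results

### 2.1. Definitions and notation

We observe independent copies $(\mathbf x_i,Y_i)$, $i=1,\ldots,n$, of $(\mathbf x,Y)$, and take $\boldsymbol\Sigma$ to be nonsingular and $d$ to be known. We write $\lambda_k(\cdot)$ and $\sigma_k(\cdot)$ for the $k$th largest eigenvalue and singular value. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$, and $\preceq$ is the semidefinite order. Define
$$\mathcal S=\mathrm{span}(\boldsymbol\Sigma^{-1}\boldsymbol\Lambda),\qquad \nu_a=\sup_{\|\mathbf u\|=1}\big\{E|\mathbf u^{\rm T}\boldsymbol\Sigma^{-1/2}(\mathbf x-E\mathbf x)|^a\big\}^{1/a}.$$
Under the usual linearity and coverage conditions, $\mathcal S=\mathcal S_{Y|\mathbf x}$.

For a $d$-dimensional space $\mathcal T$, let $s_1(\mathcal T)\ge\cdots\ge s_d(\mathcal T)$ be the sines of the principal angles between $\boldsymbol\Sigma^{1/2}\mathcal T$ and $\boldsymbol\Sigma^{1/2}\mathcal S$. They determine three criteria:

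1. the spectral distance $s_1$ between the two projections;
2. the squared Frobenius distance $\ell=2\sum_ks_k^2$;
3. the trace correlation $r^2(d)=1-\ell/(2d)$.

These criteria are affine invariant. Wang, Yu and Zhu (2021) omit the factor $\boldsymbol\Sigma^{1/2}$. By the max–min characterization of principal angles, this changes each $s_k^2$ by at most the factor $\chi=\lambda_1(\boldsymbol\Sigma)/\lambda_p(\boldsymbol\Sigma)$.

### 2.2. Usual moment estimate for the CUME method when $d$ is arbitrary

Let $\widehat{\boldsymbol\Sigma}$ be the sample covariance matrix with divisor $n$, and put
$$\widehat{\mathbf m}(y)=\frac1n\sum_{i=1}^n(\mathbf x_i-\overline{\mathbf x})I(Y_i\le y),\quad \widehat{\mathbf M}=n^{-1/2}\big(\widehat{\mathbf m}(Y_1),\ldots,\widehat{\mathbf m}(Y_n)\big),\quad\widehat{\boldsymbol\Lambda}=\widehat{\mathbf M}\widehat{\mathbf M}^{\rm T}.$$
The CUME estimate $\widehat{\mathcal S}$ is spanned by the $d$ leading eigenvectors of $\widehat{\boldsymbol\Sigma}^{-1}\widehat{\boldsymbol\Lambda}$. The version $\widetilde{\mathcal S}$ of Wang, Yu and Zhu (2021) uses $\widehat{\boldsymbol\Sigma}^{-1}\widehat{\boldsymbol\Lambda}\widehat{\boldsymbol\Sigma}^{-1}$ instead. All estimates are defined arbitrarily when $\widehat{\boldsymbol\Sigma}$ is singular.

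Fix $L\ge2$, and consider the following conditions.

(C1): $\mathrm{rank}(\boldsymbol\Lambda)=d$ and $\lambda_d(\boldsymbol\Sigma^{-1/2}\boldsymbol\Lambda\boldsymbol\Sigma^{-1/2})\ge\lambda>0$.

(C2): $\nu_4\le2L$.

(C3): $\nu_a\le La^{1/2}$ for all $a\ge2$.

(C4): $Y$ has a continuous distribution and $\mathcal S=\mathcal S_{Y|\mathbf x}$. For a basis $\mathbf B$ of $\mathcal S$, $E(\mathbf x\mid\mathbf B^{\rm T}\mathbf x)$ is affine and $\mathrm{var}(\mathbf x\mid\mathbf B^{\rm T}\mathbf x)$ is nonrandom.

Let $\mathcal P_1$ be the class of laws satisfying (C1) and (C2). Let $\mathcal P_2\subset\mathcal P_1$ be the class satisfying (C1), (C3) and (C4). Recall that $\rho=p/(n\lambda)$.

**Theorem 1.** *There is a constant $C$, depending only on $L$, such that for all $n,p,d,\lambda$ and every law in $\mathcal P_1$,*

1. $E\,s_k^2(\widehat{\mathcal S})\le C\min(1,\rho/k^2)$ *for* $k=1,\ldots,d$;
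2. $E\,\ell(\widehat{\mathcal S})\le C\min(\rho,\rho^{1/2},d)$.

*Both bounds hold for $\widetilde{\mathcal S}$ with $C\chi$ in place of $C$.*

Under the assumptions of Wang, Yu and Zhu (2021), the quantities $L$, $\chi$ and $1/\lambda$ are bounded. Theorem 1 then gives the rate $p/n$, in expectation, for their estimate and their losses. In general, the term $\rho$ carries no factor $d$. The reason is that the squared singular values of the estimation noise decay like $p/(nk^2)$, which a bound on its norm alone cannot exploit.

Before discussing optimality, we determine which values of $\lambda$ can occur. Put $b_1(d)=d^{-5/2}$ and $b_2(d)=d^{-3}\log(ed)$.

**Proposition 1.** *Condition* (C1) *implies $\lambda\le8\nu_a^2d^{-3+2/a}$ for all $a\ge2$. In particular, $\lambda\le8/d^2$, and $\mathcal P_j$ is empty unless $\lambda\le CL^2b_j(d)$, where $C$ is absolute. If $Y$ is continuous, then $\pi^2d^2\lambda\le1$.*

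Accordingly, for a small absolute constant $c_0$ and a fixed $\delta\in(0,1)$, we consider the range
$$\lambda\le c_0L^2b_j(d),\qquad \pi^2d^2\lambda\le1-\delta.\tag{2.1}$$

**Theorem 2.** *Let $j\in\{1,2\}$ and $p\ge4d$, and assume* (2.1). *There is a constant $c>0$, depending only on $(L,\delta)$, such that*

1. $\inf_{\mathcal T}\sup_{\mathcal P_j}E\,s_k^2(\mathcal T)\ge c\min(1,\rho/k^2)$ *for* $k=1,\ldots,d$;
2. $\inf_{\mathcal T}\sup_{\mathcal P_j}E\,\ell(\mathcal T)\ge c\min(\rho,\rho^{1/2},d)$.

*The infima are over all $d$-dimensional estimates.*

In this range the CUME method is therefore minimax rate optimal for all principal angles at once. Uniform consistency over $\mathcal P_j$, for the CUME method and for the best estimate alike, holds

- in the spectral or Frobenius norm if and only if $p/(n\lambda)\to0$;
- in trace correlation if and only if $p/(n\lambda d^2)\to0$.

At the strongest subGaussian signal, $\lambda\asymp b_2(d)$, the two requirements are $n\gg pd^3/\log(ed)$ and $n\gg pd/\log(ed)$.

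Necessity has to be understood uniformly over a class. If $Y$ is a binary coordinate of $\mathbf x$, then $I(Y\le y)$ is affine in $\mathbf x$, and $\widehat{\mathcal S}=\mathcal S$ whenever $\widehat{\boldsymbol\Sigma}$ is invertible.

### 2.3. Corrected estimate and exact minimax risk when $p=o(n)$

Let $F_n$ be the empirical distribution function of the responses. Define the $n\times n$ matrices
$$\boldsymbol\Phi=\frac1n\big\{I(Y_i\le Y_j)-F_n(Y_j)\big\}_{i,j},\qquad\mathbf K=\boldsymbol\Phi^{\rm T}\boldsymbol\Phi,\qquad\mathbf C=\widehat{\mathbf M}^{\rm T}\widehat{\boldsymbol\Sigma}^{-1}\widehat{\mathbf M}-\tau\mathbf K,$$
where $\tau=(p-d)/n$. Let $\widehat{\mathbf V}$ contain the $d$ leading eigenvectors of $\mathbf C$. The corrected estimate is
$$\widehat{\mathcal S}_c=\mathrm{span}(\widehat{\boldsymbol\Sigma}^{-1}\widehat{\mathbf M}\widehat{\mathbf V}),$$
completed arbitrarily to dimension $d$ if necessary. Replacing $\tau$ by zero gives $\widehat{\mathcal S}$. The term $\tau\mathbf K$ removes the leading contribution of the $p-d$ uninformative directions.

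**Theorem 3.** *Fix $L$ and $\delta$. Let $n\to\infty$ with $p/n\to0$ and $d/p\to0$, and assume* (2.1) *with $j=2$. Define*
$$R_n=2\sum_{k=1}^d\frac{\rho\,(1-\pi^2k^2\lambda)}{\rho+\pi^2k^2}.\tag{2.2}$$
*Then*

1. $\inf_{\mathcal T}\sup_{\mathcal P_2}E\,\ell(\mathcal T)=\{1+o(1)\}R_n$;
2. $\sup_{\mathcal P_2}E\,\ell(\widehat{\mathcal S}_c)=\{1+o(1)\}R_n$;
3. *if $\rho\to0$, then also* $\sup_{\mathcal P_2}E\,\ell(\widehat{\mathcal S})=\{1+o(1)\}R_n$.

The first two statements place no further restriction on $\rho$. The next example shows that the correction is needed.

**Example 1.** In Theorem 3, let $d=1$ and $\rho\to\rho_0\in(0,\infty)$. The minimax risk tends to $2\rho_0/(\rho_0+\pi^2)$, whereas
$$\sup_{\mathcal P_2}E\,\ell(\widehat{\mathcal S})\longrightarrow\begin{cases}2\rho_0/(\rho_0+\pi^2),&\rho_0<\pi^2,\\ 2,&\rho_0>\pi^2.\end{cases}$$
Thus the uncorrected method is asymptotically minimax below the threshold $\pi^2$. Above it, the estimate can be asymptotically orthogonal to the truth.

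## 3. Numerical Illustrations

Formula (2.2) has three simple limiting forms. First, for fixed $d$ and $\lambda$,
$$R_n\sim\frac{2p}{n}\sum_{k=1}^d\Big(\frac1{\pi^2k^2\lambda}-1\Big).$$
This is the sharp constant over $\mathcal P_2$ in the regime of Wang, Yu and Zhu (2021).

Second, if $d\to\infty$, then $d^2\lambda\to0$ by (2.1). If also $\rho\to\rho_0\in(0,\infty)$, the partial fraction expansion of $\coth$ gives
$$R_n\to\rho_0^{1/2}\coth(\rho_0^{1/2})-1.$$

Third, if $d\to\infty$ and $\rho^{1/2}/d\to\beta\in(0,\infty)$, then $R_n/(2d)$ is asymptotically a Riemann sum. The best expected trace correlation that can be guaranteed tends to
$$1-(\beta/\pi)\arctan(\pi/\beta).$$

Table 1. Limiting minimax risk when $\rho\to\rho_0$. The entries are evaluations of (2.2), not simulations.

| $\rho_0/\pi^2$ | $d=1$ | $d=2$ | $d=3$ | $d\to\infty$ |
|---|---|---|---|---|
| 1/4 | 0.400 | 0.518 | 0.572 | 0.713 |
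| 1 | 1.000 | 1.400 | 1.600 | 2.153 |
| 4 | 1.600 | 2.600 | 3.215 | 5.283 |

## 4. Conclusion

The condition $p=o(n)$ for the CUME method is the bounded-$d$, fixed-signal case of two distinct phase transitions. The method is rate optimal across both under four moments, and a simple correction makes it exactly minimax over $\mathcal P_2$.

Some questions are left open. Our least favorable covariates are not normal, so the lower bounds do not cover the subclass with normal covariates. We have not found the exact constant when $p/n$ has a positive limit or when the constant variance condition fails. Nor have we treated sparse central subspaces or an unknown $d$.

## Supplementary Material

Constants $c,C$ may depend on $L$ and, in Sections S3–S5, on $\delta$. We use Weyl's inequality $\sigma_{i+j-1}(\mathbf A+\mathbf B)\le\sigma_i(\mathbf A)+\sigma_j(\mathbf B)$ and four published facts. In the first three, $\boldsymbol\xi_i\in\mathbb R^q$ are i.i.d. with $E\boldsymbol\xi_i\boldsymbol\xi_i^{\rm T}=\mathbf I$, and $\mathbf O=n^{-1}\sum_i\boldsymbol\xi_i\boldsymbol\xi_i^{\rm T}$.

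(F1) If $E(\mathbf u^{\rm T}\boldsymbol\xi_1)^4\le h$ for all unit $\mathbf u$, then $\mathbf O\succeq\mathbf I/2$ with probability at least $1-2e^{-t}$, provided $n\ge Ch(q+t)$ (Oliveira (2016, Thm. 1.1)).

(F2) If $\boldsymbol\xi_1$ is subGaussian and $q+t\le n$, then $\|\mathbf O-\mathbf I\|\le C\{(q+t)/n\}^{1/2}$ with probability at least $1-2e^{-t}$. Here $C$ depends only on the subGaussian norm (Vershynin (2012, Thm. 5.39)).

(F3) If $\|\boldsymbol\xi_1\|^2\le h$, then $E\|n\mathbf O\|\le2n+h\log q$ (Tropp (2015, Thm. 5.1.1)).

(F4) For $m\ge k$, the singular values of an $m\times k$ standard normal matrix lie within $k^{1/2}+t$ of $m^{1/2}$ with probability at least $1-2e^{-t^2/2}$ (Vershynin (2012, Cor. 5.35)).

By (F4), and by almost sure full rank for the finitely many small $m$, there is an absolute $\gamma_0\ge2$ with the following property. Whenever $m\ge2k$, these singular values lie in $[m^{1/2}/\gamma_0,\gamma_0m^{1/2}]$ with probability at least $0.9$.

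### S1. Preliminaries and proof of Proposition 1

Except when constructing priors, we standardize so that $E\mathbf x=\mathbf 0$ and $\mathrm{var}(\mathbf x)=\mathbf I$. The estimates $\widehat{\mathcal S}$ and $\widehat{\mathcal S}_c$ are equivariant under this change. Let $\mathbf P$ and $\widehat{\mathbf P}$ be the orthogonal projections onto $\mathcal S$ and onto the estimate under discussion, so that $s_k=\sigma_k\{(\mathbf I-\widehat{\mathbf P})\mathbf P\}$.

Let $F$ be the distribution function of $Y$, and let $T=F(Y)$. Given $(\mathbf x,Y)$, draw $U$ uniformly from $[F(Y-),F(Y)]$. Then $U$ is uniform on $(0,1)$ and $Y=F^{-1}(U)$, so $I(Y_i\le Y_j)=I(U_i\le T_j)$ almost surely. Also, $\mathrm{pr}(T\le t)\le t$, with equality for $t$ in the range of $F$.

For an interval $\mathcal I\subset[0,1]$, put $\mathbf g(\mathcal I)=E\{\mathbf xI(U\in\mathcal I)\}$, and write $\mathbf g(t)=\mathbf g((0,t])$. Then $\mathbf m(Y)=\mathbf g(T)$. Hölder's inequality gives
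$$\|\mathbf g(\mathcal I)\|\le\nu_a|\mathcal I|^{1-1/a},\qquad\text{where }\nu_2=1.\tag{S.1}$$
Furthermore, $f=\mathbf u^{\rm T}\mathbf g$ vanishes at $0$ and $1$ and has derivative $E(\mathbf u^{\rm T}\mathbf x\mid U=t)$. Hence
$$\int_0^1f'(t)^2dt\le\|\mathbf u\|^2.\tag{S.2}$$

**Proof of Proposition 1.** Let $J=\lceil d/2\rceil$. Let $\boldsymbol\Pi$ project onto the vectors of $\mathcal S$ that are orthogonal to $\mathbf g(l/J)$ for $l=1,\ldots,J-1$. Its rank is at least $d/2$. By (S.1), $\|\boldsymbol\Pi\mathbf g(t)\|\le\nu_aJ^{-1+1/a}$ for every $t$. Therefore
$$\lambda d/2\le\mathrm{trace}(\boldsymbol\Pi\boldsymbol\Lambda)\le4\nu_a^2d^{-2+2/a}.$$
The particular cases follow from $a=2$, $a=4$ and $a=2\log(ed)$.

If $Y$ is continuous, choose a unit $\mathbf u\in\mathcal S$ for which $f=\mathbf u^{\rm T}\mathbf g$ is orthogonal to $\sin(\pi kt)$ for all $k<d$. The sine expansion and (S.2) give $\lambda\le\int f^2\le(\pi d)^{-2}$. ∎

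Define the signal and noise matrices
$$\mathbf A=n^{-1/2}\big(\mathbf g(T_1),\ldots,\mathbf g(T_n)\big),\qquad\boldsymbol\Delta=\widehat{\mathbf M}-\widehat{\boldsymbol\Sigma}\mathbf A.$$
The columns of $\mathbf A$ lie in $\mathcal S$ almost surely.

**Lemma 1.** *Assume* (C1), *and for $\epsilon\in(0,1)$ let $j(\epsilon)=\#\{k\le d:\sigma_k^2(\mathbf A)<(1-\epsilon)\lambda\}$. Then $E\,j(\epsilon)\le16\rho/(\epsilon^2p)$.*

**Proof.** Take $\mathbf u\in\mathcal S$ with $\mathbf u^{\rm T}\boldsymbol\Lambda\mathbf u=1$. Put $f=\mathbf u^{\rm T}\mathbf g$ and $h=\lambda^{1/2}$. Then $Ef^2(T)=1$, and $\int f'^2\le h^{-2}$ by (S.2).

Let $t$ be in the range of $F$. If $t\ge h$, then $\mathrm{pr}(t-h<T\le t)\ge h$, so some $t'\in(t-h,t]$ has $f^2(t')\le1/h$. If $t<h$, take $t'=0$. In both cases $|f(t)-f(t')|^2\le1/h$, and so $f^2(t)\le4/h$.

It follows that $\boldsymbol\xi_i=\boldsymbol\Lambda^{-1/2}\mathbf g(T_i)$, with the inverse taken on $\mathcal S$, satisfies $\|\boldsymbol\xi_i\|^2\le4/h$ and $E\boldsymbol\xi_i\boldsymbol\xi_i^{\rm T}=\mathbf P$. Thus $\mathbf O=n^{-1}\sum_i\boldsymbol\xi_i\boldsymbol\xi_i^{\rm T}$ satisfies $E\|\mathbf O-\mathbf P\|_F^2\le16/(n\lambda)$. Since $\sigma_k^2(\mathbf A)\ge\lambda\,\lambda_k(\mathbf O)$, we have $\epsilon^2j(\epsilon)\le\|\mathbf O-\mathbf P\|_F^2$. ∎

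**Lemma 2.** *Assume* (C2) *and $p\le n$. Then $E\sigma_k^2(\boldsymbol\Delta)\le Cp/(nk^2)$ for all $k\ge1$.*

**Proof.** We may assume $k\le p$. Let $J=\lceil k/2\rceil$, let $t_j$ be the largest multiple of $1/J$ strictly below $T_j$, and put $\mathcal I_j=(t_j,T_j]$. Define
$$\mathbf e(\mathcal I)=n^{-1}\sum_i(\mathbf x_i-\overline{\mathbf x})I(U_i\in\mathcal I)-\widehat{\boldsymbol\Sigma}\mathbf g(\mathcal I).$$
The $j$th column of $n^{1/2}\boldsymbol\Delta$ is $\mathbf e((0,t_j])+\mathbf e(\mathcal I_j)$. The first summands form a matrix of rank at most $J-1$, so
$$(k/2)\sigma_k^2(\boldsymbol\Delta)\le\sum_{l\ge J}\sigma_l^2(\boldsymbol\Delta)\le n^{-1}\sum_j\|\mathbf e(\mathcal I_j)\|^2.$$
It suffices to prove $E\|\mathbf e(\mathcal I_1)\|^2\le Cp/(nJ)$. Write
$$\mathbf e(\mathcal I_1)=n^{-1}\sum_i\boldsymbol\zeta_i-\widehat\pi\,\overline{\mathbf x}+\overline{\mathbf x}\,\overline{\mathbf x}^{\rm T}\mathbf g(\mathcal I_1),$$
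where $\boldsymbol\zeta_i=\mathbf x_i\{I(U_i\in\mathcal I_1)-\mathbf x_i^{\rm T}\mathbf g(\mathcal I_1)\}$ and $\widehat\pi=n^{-1}\sum_iI(U_i\in\mathcal I_1)$. By (S.1), $\|\mathbf g(\mathcal I_1)\|^2\le1/J$.

We claim that $\mathrm{pr}(U_2\in\mathcal I_1\mid\mathbf x_2,Y_2)\le2/J$. The event requires $Y_2\le Y_1$.

- If $Y_2<Y_1$, it requires $U_2\le U_1<U_2+1/J$, which has conditional probability at most $1/J$.
- If $Y_2$ is an atom of mass $\pi_0$, then $Y_1=Y_2$ has probability $\pi_0$. Independently, $U_2>T_2-1/J$ has probability at most $1/(J\pi_0)$.

The claim and (C2) give $E\|\boldsymbol\zeta_2\|^2\le Cp/J$. Given the first observation, $\boldsymbol\zeta_2,\ldots,\boldsymbol\zeta_n$ are independent and centered. Also, $E\|\boldsymbol\zeta_1\|^2\le2p+Cp^2/J$. As $J,p\le n$, we obtain $E\|n^{-1}\sum_i\boldsymbol\zeta_i\|^2\le Cp/(nJ)$.

Next, (C2) gives $E\|\overline{\mathbf x}\|^4\le Cp^2/n^2$. The variable $n\widehat\pi$ is stochastically at most $1+\mathrm{Bin}(n,1/J)$, so $E\widehat\pi^4\le C/J^4$. The other two terms therefore have second moments at most $Cp/(nJ^2)$ and $Cp^2/(n^2J)$. ∎

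### S2. Proof of Theorem 1

Since $\lambda\le8/d^2$, we have $\rho/k^2\ge p/(8n)$. Statement 1 is thus trivial unless $n\ge C_1p$, for a large constant $C_1$.

In that case apply (F1) to $(1,\mathbf x_i^{\rm T})^{\rm T}$. As $\widehat{\boldsymbol\Sigma}$ is a Schur complement of the resulting matrix, $\widehat{\boldsymbol\Sigma}\succeq\mathbf I/2$ outside an event of probability $2e^{-cn}\le C\rho/k^2$. Assume this inequality, and put
$$\boldsymbol\Gamma=\widehat{\boldsymbol\Sigma}^{-1}\widehat{\mathbf M}=\mathbf A+\widehat{\boldsymbol\Sigma}^{-1}\boldsymbol\Delta.$$

In standardized coordinates, each estimate contains $\mathrm{span}(\boldsymbol\Gamma\mathbf V)$, where $\mathbf V$ holds the $d$ leading right singular vectors of $\mathbf W\boldsymbol\Gamma$. For $\widehat{\mathcal S}$, $\mathbf W=\widehat{\boldsymbol\Sigma}^{1/2}$. For $\widetilde{\mathcal S}$, $\mathbf W$ is the inverse square root of the original covariance matrix. Hence $\|\mathbf W^{-1}\|\,\|\mathbf W\widehat{\boldsymbol\Sigma}^{-1}\|\le2\omega$, with $\omega=1$ and $\omega=\chi^{1/2}$, respectively.

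Let $l=\lceil k/3\rceil$. Because $\mathrm{rank}(\mathbf A)\le d$,
$$\sigma_l\{\boldsymbol\Gamma(\mathbf I-\mathbf V\mathbf V^{\rm T})\}\le\|\mathbf W^{-1}\|\sigma_{d+l}(\mathbf W\boldsymbol\Gamma)\le2\omega\sigma_l(\boldsymbol\Delta).$$
The identity $(\mathbf I-\widehat{\mathbf P})\mathbf A=(\mathbf I-\widehat{\mathbf P})\{\boldsymbol\Gamma(\mathbf I-\mathbf V\mathbf V^{\rm T})-\widehat{\boldsymbol\Sigma}^{-1}\boldsymbol\Delta\}$ then yields
$$\sigma_{2l-1}\{(\mathbf I-\widehat{\mathbf P})\mathbf A\}\le4\omega\sigma_l(\boldsymbol\Delta).$$

Let $\mathbf A^-$ be the pseudoinverse of $\mathbf A$ after singular values below $(\lambda/2)^{1/2}$ are discarded. Then $\|\mathbf A^-\|^2\le2/\lambda$, and $\mathbf P-\mathbf A\mathbf A^-$ has rank $j(1/2)$. If $j(1/2)\le l-1$, Weyl's inequality gives
$$s_k^2\le s_{3l-2}^2\le\sigma_{2l-1}^2\{(\mathbf I-\widehat{\mathbf P})\mathbf A\mathbf A^-\}\le32\omega^2\sigma_l^2(\boldsymbol\Delta)/\lambda.$$
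By Lemma 2, the right side has mean at most $C\omega^2\rho/k^2$. By Lemma 1, $\mathrm{pr}\{j(1/2)\ge l\}\le64\rho/(pl)\le192\rho/k^2$. This proves statement 1. Statement 2 follows from
$$\sum_{k=1}^d\min(1,\rho/k^2)\asymp\min(\rho,\rho^{1/2},d).\tag{S.3}$$
∎

### S3. Lower bounds

Put $\theta_k=\pi^2k^2\lambda$, $\boldsymbol\Theta=\mathrm{diag}(\theta_1,\ldots,\theta_d)$ and $\boldsymbol\Omega=\boldsymbol\Theta(\mathbf I-\boldsymbol\Theta)^{-1}$. Let $\boldsymbol\psi(y)\in\mathbb R^d$ have entries $2^{1/2}\cos(\pi ky)$. In this section $Y$ is uniform on $(0,1)$.

**Lemma 3.** *Let $\mathbf x=\mathbf M\boldsymbol\psi(Y)+\boldsymbol\varepsilon$, where $\boldsymbol\varepsilon$ is a nondegenerate centered normal vector independent of $Y$. Suppose that* (2.1) *holds and $\boldsymbol\Theta\preceq\mathbf M^{\rm T}\boldsymbol\Sigma^{-1}\mathbf M\preceq\gamma_0^4\boldsymbol\Theta$. Then the law belongs to $\mathcal P_j$, and $\mathcal S=\mathcal S_{Y|\mathbf x}=\mathrm{span}(\boldsymbol\Sigma^{-1}\mathbf M)$.*

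**Proof.** Standardize, so that $\mathrm{var}(\boldsymbol\varepsilon)=\mathbf I-\mathbf M\mathbf M^{\rm T}$. Integrating the cosines gives $\boldsymbol\Lambda=\lambda\mathbf M\boldsymbol\Theta^{-1}\mathbf M^{\rm T}$. This proves (C1) and $\mathcal S=\mathrm{span}(\mathbf M)$.

The laws of $Y$ given $\mathbf x$ form a minimal exponential family with natural parameter $(\mathbf I-\mathbf M^{\rm T}\mathbf M)^{-1}\mathbf M^{\rm T}\mathbf x$. Hence $\mathcal S_{Y|\mathbf x}=\mathcal S$. The component of $\mathbf x$ orthogonal to $\mathcal S$ is independent of $(\mathbf M^{\rm T}\mathbf x,Y)$, so (C4) holds.

For unit $\mathbf v$, the variable $\mathbf v^{\rm T}\boldsymbol\psi(Y)$ has second moment one and is bounded by $(2d)^{1/2}$. Its $L^a$ norm is therefore at most $(2d)^{1/2-1/a}$. Thus
$$\nu_a\le a^{1/2}+C'(\lambda d^{3-2/a})^{1/2},$$
with $C'$ absolute. For small $c_0$ and $j=1$, this gives (C2). For $j=2$ it gives (C3), because $d^{-2/a}\le a/\log(ed)$. ∎

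**A prior.** Let $\gamma\in(1,\gamma_0]$, and let the $p\times d$ matrix $\mathbf G$ have independent $N(0,1/p)$ entries. Take
$$\mathbf M=\gamma\mathbf G\boldsymbol\Omega^{1/2},\qquad\boldsymbol\varepsilon\sim N(\mathbf 0,\mathbf I).$$
Let $\mathcal G$ be the event that all singular values of $\mathbf G$ lie in $[1/\gamma,\gamma]$. Here $\boldsymbol\Sigma=\mathbf I+\mathbf M\mathbf M^{\rm T}$, and
$$\mathbf M^{\rm T}\boldsymbol\Sigma^{-1}\mathbf M=\mathbf I-(\mathbf I+\mathbf M^{\rm T}\mathbf M)^{-1}.$$
On $\mathcal G$ we have $\boldsymbol\Omega\preceq\mathbf M^{\rm T}\mathbf M\preceq\gamma^4\boldsymbol\Omega$, so this matrix lies between $\boldsymbol\Theta$ and $\gamma^4\boldsymbol\Theta$. Lemma 3 applies, with $\mathcal S=\mathrm{span}(\mathbf G)$ and $\chi\le1+\gamma^4\theta_d/\delta$. The maximum risk is thus at least the prior mean of the loss multiplied by $I(\mathcal G)$.

Let $\boldsymbol\Psi$ have rows $\boldsymbol\psi^{\rm T}(Y_i)$. By normal conjugacy,
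$$\mathbf G=\overline{\mathbf G}+\mathbf Z\boldsymbol\Xi^{1/2},\qquad\boldsymbol\Xi=\big(p\mathbf I+\gamma^2\boldsymbol\Omega^{1/2}\boldsymbol\Psi^{\rm T}\boldsymbol\Psi\boldsymbol\Omega^{1/2}\big)^{-1},$$
where $\overline{\mathbf G}$ is the posterior mean and $\mathbf Z$ is a standard normal matrix independent of the data.

Given an estimate $\mathcal T$, let $\boldsymbol\Pi$ project onto the orthogonal complement of $\mathcal T+\mathrm{span}(\overline{\mathbf G})$. It has rank at least $p-2d$ and is independent of $\mathbf Z$. The $k$th Euclidean sine between $\mathcal T$ and $\mathrm{span}(\mathbf G)$ is at least $\sigma_k(\boldsymbol\Pi\mathbf G)/\|\mathbf G\|$. Hence, on $\mathcal G$,
$$s_k^2(\mathcal T)\ge\frac{\sigma_d^2(\boldsymbol\Pi\mathbf Z)\,\lambda_k(\boldsymbol\Xi)}{\gamma^2(1+\gamma^4\theta_d/\delta)}.\tag{S.4}$$

**Proof of Theorem 2.** Take $\gamma=\gamma_0$. Since $p-2d\ge p/2\ge2d$, the events $\mathcal G$ and $\{\sigma_d^2(\boldsymbol\Pi\mathbf Z)\ge cp\}$ each have probability at least $0.9$.

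Let $\boldsymbol\Psi_k$ consist of the first $k$ columns of $\boldsymbol\Psi$. Restricting the quadratic form of $\boldsymbol\Xi^{-1}$ to the first $k$ coordinates gives
$$1/\lambda_k(\boldsymbol\Xi)\le p+\gamma^2\theta_k\|\boldsymbol\Psi_k\|^2/\delta.$$
By (F3), $\|\boldsymbol\Psi_k\|^2\le20(n+k\log k)$ with probability at least $0.9$. By (2.1), $\theta_k\le Cd^{-1/2}$, so $\theta_kk\log k\le Cp$.

Therefore, with probability at least $0.7$, the event $\mathcal G$ occurs and
$$s_k^2(\mathcal T)\ge\frac{cp}{p+n\theta_k}=\frac{c\rho}{\rho+\pi^2k^2}.$$
This proves statement 1. The prior does not depend on $k$, so we may sum the prior risks. Statement 2 then follows from (S.3). ∎

**Proof of the lower bound in Theorem 3.** By passing to subsequences, it suffices to treat two cases.

*Case 1: $\lambda\to0$.* Then $\theta_d\le C\min\{d^2\lambda,\log(ed)/d\}\to0$. Fix $\gamma\in(1,\gamma_0]$. The responses determine $\boldsymbol\Xi$ and are independent of $\mathbf G$. Given the responses, (F4) shows that $\mathcal G$ and $\{\sigma_d^2(\boldsymbol\Pi\mathbf Z)\ge p/\gamma^2\}$ have probability $1-o(1)$, uniformly.

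We sum (S.4) over $k$ and use the convexity of the trace of the inverse to obtain
$$E\{\ell(\mathcal T)I(\mathcal G)\}\ge\{2-o(1)\}\gamma^{-4}p\,\mathrm{trace}\{(p\mathbf I+\gamma^2n\boldsymbol\Omega)^{-1}\}\ge\{1-o(1)\}\gamma^{-6}R_n.$$
Now let $\gamma\downarrow1$.

*Case 2: $\lambda$ is bounded away from zero.* Then $d$ is bounded, and we use a local prior. Let $t=(p/n)^{1/3}$, and let $\mathbf G$ now be $(p-d)\times d$, with independent $N(0,1/p)$ entries. With independent standard normal vectors $\boldsymbol\eta$ and $\boldsymbol\eta'$, set $\mathbf x=(\mathbf z^{\rm T},\mathbf w^{\rm T})^{\rm T}$, where
$$\mathbf z=\boldsymbol\Theta^{1/2}\boldsymbol\psi(Y)+(\mathbf I-\boldsymbol\Theta)^{1/2}\boldsymbol\eta,\qquad\mathbf h=(\mathbf I-\boldsymbol\Theta)^{1/2}\boldsymbol\psi(Y)-\boldsymbol\Theta^{1/2}\boldsymbol\eta,\qquad\mathbf w=t\mathbf G\mathbf h+\boldsymbol\eta'.$$
The vector $\mathbf h$ is a known function of $(\mathbf z,Y)$. It has identity covariance and is uncorrelated with $\mathbf z$. The model has the form in Lemma 3, with
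$$\mathbf M=\begin{pmatrix}\boldsymbol\Theta^{1/2}\\ t\mathbf G(\mathbf I-\boldsymbol\Theta)^{1/2}\end{pmatrix},\qquad\boldsymbol\Sigma=\mathrm{diag}(\mathbf I,\mathbf I+t^2\mathbf G\mathbf G^{\rm T}).$$

The event $\|\mathbf G\|\le2$ has probability tending to one. On it, $\boldsymbol\Theta\preceq\mathbf M^{\rm T}\boldsymbol\Sigma^{-1}\mathbf M\preceq\boldsymbol\Theta+4t^2\mathbf I$, so the law is in $\mathcal P_2$ for large $n$. Moreover, $\chi\to1$, and $\mathcal S$ has the basis
$$\mathbf B=\boldsymbol\Sigma^{-1}\mathbf M\boldsymbol\Theta^{-1/2}=\begin{pmatrix}\mathbf I\\ t\mathbf G\boldsymbol\Omega^{-1/2}+O(t^3)\end{pmatrix},\qquad\|\mathbf B\|\to1.$$

Again $\mathbf G=\overline{\mathbf G}+\mathbf Z\boldsymbol\Xi^{1/2}$, now with
$$\boldsymbol\Xi=\Big(p\mathbf I+t^2\sum_i\mathbf h_i\mathbf h_i^{\rm T}\Big)^{-1}=(nt^2)^{-1}\{\mathbf I+o_p(1)\}.$$
Let $\boldsymbol\Pi$ project onto those $\mathbf v\in\mathbb R^{p-d}$ for which $\overline{\mathbf G}^{\rm T}\mathbf v=\mathbf 0$ and $(\mathbf 0^{\rm T},\mathbf v^{\rm T})^{\rm T}\perp\mathcal T$. Its rank is at least $p-3d$. By (F4),
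$$\{\ell(\mathcal T)/2\}^{1/2}\ge\{1-o(1)\}\,t\|\boldsymbol\Pi\mathbf Z\boldsymbol\Xi^{1/2}\boldsymbol\Omega^{-1/2}\|_F-O(t^3)\ge\{1-o_p(1)\}\Big\{\frac pn\mathrm{trace}(\boldsymbol\Omega^{-1})\Big\}^{1/2},$$
because $t^3=p/n$. Since $2(p/n)\mathrm{trace}(\boldsymbol\Omega^{-1})\ge R_n$, the lower bound follows. ∎

### S4. Upper bounds in Theorem 3

All $o(\cdot)$ terms in this section are uniform over $\mathcal P_2$.

**The matrix $\boldsymbol\Phi$.** There are almost surely no ties. Sort the responses and use
$$\sum_{i\le j}\cos\{\pi k(i-1/2)/n\}=\frac{\sin(\pi kj/n)}{2\sin\{\pi k/(2n)\}}.$$
For $k<n$, this shows that the $k$th left and right singular vectors of $\boldsymbol\Phi$ have entries $(2/n)^{1/2}\cos\{\pi k(i-1/2)/n\}$ and $(2/n)^{1/2}\sin(\pi kj/n)$. The nonzero eigenvalues of $\mathbf K$ are
$$\kappa_k=[2n\sin\{\pi k/(2n)\}]^{-2}\in[(\pi k)^{-2},(2k)^{-2}].$$
Uniformly for $k\le d$, $\kappa_k\sim(\pi k)^{-2}$.

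Let $\boldsymbol\Pi_J$ project onto the orthogonal complement of the first $J-1$ right singular vectors. Then
$$\|\boldsymbol\Phi\boldsymbol\Pi_J\|^2\le J^{-2},\qquad\text{every row of }\boldsymbol\Phi\boldsymbol\Pi_J\text{ has squared norm at most }(nJ)^{-1}.\tag{S.5}$$

**A decomposition.** Rotate so that $\mathbf x=(\mathbf z^{\rm T},\mathbf w^{\rm T})^{\rm T}$, where $\mathbf z\in\mathbb R^d$ holds the coordinates in $\mathcal S$. Subscripts $z$ and $w$ denote the corresponding blocks. Let $\mathcal F$ be generated by all $(\mathbf z_i,Y_i)$. By (C4), the $\mathbf w_i$ are independent given $\mathcal F$, with mean zero and identity covariance.

Apply (F2) to $(1,\mathbf x_i^{\rm T})^{\rm T}$. There is a sequence $\eta\to0$ for which $\mathcal E=\{\|\widehat{\boldsymbol\Sigma}-\mathbf I\|\le\eta\}$ has probability at least $1-2\exp(-n^{1/2})$. Since $R_n\ge c/n$, the complement of $\mathcal E$ contributes $o(R_n)$ to the risk.

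Let $\mathbf X_z$ and $\mathbf X_w$ be the data matrices, and let $\mathbf H$ project onto the span of the centered columns of $\mathbf X_z$. Put
$$\mathbf R=(\mathbf I-\mathbf H)\boldsymbol\Phi,\qquad\mathbf S=\boldsymbol\Phi^{\rm T}\mathbf H\boldsymbol\Phi,\qquad\mathbf N=n^{-1/2}\mathbf X_w^{\rm T}\mathbf R.$$
Then $E(\mathbf N^{\rm T}\mathbf N\mid\mathcal F)=\tau\mathbf R^{\rm T}\mathbf R=\tau(\mathbf K-\mathbf S)$.

On $\mathcal E$, the Schur complement $\widehat{\boldsymbol\Sigma}_*$ of $\widehat{\boldsymbol\Sigma}_{zz}$ in $\widehat{\boldsymbol\Sigma}$ has eigenvalues in $[1-\eta,1+\eta]$. Define
$$\mathbf Q=\mathbf N^{\rm T}\widehat{\boldsymbol\Sigma}_*^{-1}\mathbf N,\qquad\mathbf D=\mathbf Q-\tau(\mathbf K-\mathbf S).$$
With $\boldsymbol\Gamma=\widehat{\boldsymbol\Sigma}^{-1}\widehat{\mathbf M}$, block inversion gives
$$\mathbf S=\widehat{\mathbf M}_z^{\rm T}\widehat{\boldsymbol\Sigma}_{zz}^{-1}\widehat{\mathbf M}_z,\qquad\boldsymbol\Gamma^{\rm T}\widehat{\boldsymbol\Sigma}\boldsymbol\Gamma=\mathbf S+\mathbf Q=\mathbf C+\tau\mathbf K,\qquad\boldsymbol\Gamma_w=\widehat{\boldsymbol\Sigma}_*^{-1}\mathbf N.\tag{S.6}$$
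Consequently,
$$\mathbf C=(1-\tau)\mathbf S+\mathbf D,\qquad\mathbf Q=\tau\mathbf K+\frac{\mathbf D-\tau\mathbf C}{1-\tau}.\tag{S.7}$$

**Lemma 4.** *If $1\le J=o(p)$, then $E\{\|\boldsymbol\Pi_J\mathbf D\boldsymbol\Pi_J\|_*I(\mathcal E)\}=o(\tau/J)$.*

**Proof.** By (S.5), $\|\mathbf R\boldsymbol\Pi_l\|_F^2\le1/l$ and $E\|\mathbf N\boldsymbol\Pi_l\|_F^2\le\tau/l$ for every $l$. Hence $\mathbf Q-\mathbf N^{\rm T}\mathbf N$ contributes at most $2\eta\tau/J$. It remains to treat $\mathbf D_0=\mathbf N^{\rm T}\mathbf N-\tau\mathbf R^{\rm T}\mathbf R$.

Fix an integer $b>1$, and let $\boldsymbol\Pi'=\boldsymbol\Pi_J-\boldsymbol\Pi_{bJ}$. For any matrix $\mathbf B$ with $n$ columns,
$$\|\boldsymbol\Pi_J\mathbf B^{\rm T}\mathbf B\boldsymbol\Pi_J-\boldsymbol\Pi'\mathbf B^{\rm T}\mathbf B\boldsymbol\Pi'\|_*\le2\|\mathbf B\boldsymbol\Pi_J\|_F\|\mathbf B\boldsymbol\Pi_{bJ}\|_F.$$
Applying this to $\mathbf N$ and $\mathbf R$ gives
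$$E\|\boldsymbol\Pi_J\mathbf D_0\boldsymbol\Pi_J-\boldsymbol\Pi'\mathbf D_0\boldsymbol\Pi'\|_*\le4\tau/(Jb^{1/2}).\tag{S.8}$$

Let $\mathbf r_i^{\rm T}$ be the rows of $\mathbf R\boldsymbol\Pi'$. They are $\mathcal F$-measurable, and $\sum_i\|\mathbf r_i\|^2\le1/J$. We have
$$\boldsymbol\Pi'\mathbf D_0\boldsymbol\Pi'=\frac1n\sum_{i\ne j}(\mathbf w_i^{\rm T}\mathbf w_j)\mathbf r_i\mathbf r_j^{\rm T}+\frac1n\sum_i\{\|\mathbf w_i\|^2-(p-d)\}\mathbf r_i\mathbf r_i^{\rm T}=:\mathbf D_1+\mathbf D_2.$$
Given $\mathcal F$, the variables $\mathbf w_i^{\rm T}\mathbf w_j$, $i<j$, are centered and uncorrelated, with variance $p-d$. Therefore
$$E\|\mathbf D_1\|_F^2\le2p/(nJ)^2=o(\tau^2/J^3).$$

The event $\mathcal E_z=\{\widehat{\boldsymbol\Sigma}_{zz}\succeq\mathbf I/2\}$ belongs to $\mathcal F$ and contains $\mathcal E$ for large $n$. On it, $\mathbf H_{ii}\le2\|\mathbf z_i-\overline{\mathbf z}\|^2/n$. By (S.5),
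$$\|\mathbf r_i\|^2\le\frac2{nJ}+\frac{2\mathbf H_{ii}}{J^2}\le\frac{4(J+\|\mathbf z_i-\overline{\mathbf z}\|^2)}{nJ^2}.$$
Condition (C3) and a $1/2$-net of the sphere give $\mathrm{pr}\{\|\mathbf x\|^2>C(p+t)\}\le e^{-t}$. Thus $E\max_i\|\mathbf x_i\|^6\le C(p+\log n)^3$. The summands of $\mathbf D_2$ are conditionally independent and centered, so
$$E\{\|\mathbf D_2\|_F^2I(\mathcal E_z)\}\le\frac1{n^2}E\Big\{I(\mathcal E_z)\sum_i\|\mathbf w_i\|^4\|\mathbf r_i\|^4\Big\}\le\frac{C(p+\log n)^3}{n^3J^3}=o(\tau^2/J^3).$$

Since $\boldsymbol\Pi'$ has rank at most $bJ$, it follows that $E\{\|\boldsymbol\Pi'\mathbf D_0\boldsymbol\Pi'\|_*I(\mathcal E)\}=o(\tau/J)$. Combine this with (S.8), and let $b\to\infty$. ∎

**Proof of the upper bounds.** If $\rho/d^2\to\infty$, then $\theta_d=\pi^2d^2p/(n\rho)\to0$ and $R_n\sim2d$. Every estimate then attains the bound. By passing to subsequences, we may therefore assume $\rho=O(d^2)$. In this case $R_n\asymp r$, where $r=\min(\rho,\rho^{1/2})$.

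*Step 1: few directions are exceptional.* Fix $\epsilon\in(0,1/12)$ and put $J=\lceil\epsilon\rho^{1/2}\rceil$. Then $J=o(p)$, $J-1\le\epsilon r$ and $\rho/J\le r/\epsilon$. Define
$$j_1=j(\epsilon),\qquad j_2=\#\{k:\sigma_k^2(\boldsymbol\Delta_z)>\epsilon^2\lambda\},\qquad j_3=\#\{k:\sigma_k(\boldsymbol\Pi_J\mathbf D\boldsymbol\Pi_J)>\epsilon\lambda\}.$$
Lemma 1 gives $Ej_1=O(\rho/p)=o(r)$. Because $\mathbf A_w=\mathbf 0$, the block $\boldsymbol\Delta_z$ is the noise matrix of the $d$-dimensional covariate $\mathbf z$. Lemma 2 applied to $\mathbf z$ gives
$$Ej_2\le\sum_k\min\{1,C\rho d/(\epsilon^2pk^2)\}=O\{(d/p)^{1/2}r\}=o(r).$$
Lemma 4 gives
$$E\{\|\boldsymbol\Pi_J\mathbf D\boldsymbol\Pi_J\|_*I(\mathcal E)\}/\lambda=o(\rho/J)=o(r),\tag{S.9}$$
and hence $E\{j_3I(\mathcal E)\}=o(r)$.

*Step 2: the other directions carry signal.* Work on $\mathcal E$. There is a subspace of the range of $\boldsymbol\Pi_J$, of dimension at least $d-j_1-j_2-j_3-(J-1)$, whose unit vectors satisfy
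$$\|\mathbf A\mathbf v\|^2\ge(1-\epsilon)\lambda,\qquad\|\boldsymbol\Delta_z\mathbf v\|^2\le\epsilon^2\lambda,\qquad|\mathbf v^{\rm T}\mathbf D\mathbf v|\le\epsilon\lambda.$$
For such $\mathbf v$,
$$\mathbf v^{\rm T}\mathbf S\mathbf v=\|\widehat{\boldsymbol\Sigma}_{zz}^{1/2}\mathbf A_z\mathbf v+\widehat{\boldsymbol\Sigma}_{zz}^{-1/2}\boldsymbol\Delta_z\mathbf v\|^2\ge\{1-3\epsilon-o(1)\}\lambda.$$
By (S.7), $\mathbf v^{\rm T}\mathbf C\mathbf v\ge\lambda':=(1-5\epsilon)\lambda$ for large $n$. The number of eigenvalues of $\mathbf C$ that are at least $\lambda'$ is thus no smaller than the dimension of this subspace.

Take the columns of $\widehat{\mathbf V}$ with such eigenvalues, and intersect their span with the range of $\boldsymbol\Pi_J$. Let $\mathbf V$ be an orthonormal basis of the intersection. Its dimension $d'$ satisfies
$$d-d'\le j_1+j_2+j_3+2\epsilon r.$$
Write $\mathbf C_V=\mathbf V^{\rm T}\mathbf C\mathbf V$, and similarly for other matrices. Then $\mathbf C_V\succeq\lambda'\mathbf I$.

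*Step 3: the loss.* By (S.6), $\boldsymbol\Gamma\mathbf V$ spans a $d'$-dimensional subspace of $\widehat{\mathcal S}_c$, and
$$\begin{aligned}\ell(\widehat{\mathcal S}_c)/2&\le d-d'+\mathrm{trace}\{(\boldsymbol\Gamma^{\rm T}\boldsymbol\Gamma)_V^{-1}(\boldsymbol\Gamma_w^{\rm T}\boldsymbol\Gamma_w)_V\}\\&\le d-d'+\frac{1+\eta}{1-\eta}\,\mathrm{trace}\{(\lambda'\mathbf I+\tau\mathbf K_V)^{-1}\mathbf Q_V\}.\end{aligned}$$
By (S.7), $\mathbf Q_V\preceq\tau(\mathbf K_V-\lambda'\mathbf I)+\mathbf D_V/(1-\tau)$. The map $x\mapsto(x-\lambda')/(\lambda'+\tau x)$ is increasing on $[0,\infty)$. Also, $\lambda_k(\mathbf K_V)\le\kappa_k$, and $\kappa_k\ge\lambda'$ for $k\le d$. The last trace is therefore at most
$$\sum_{k=1}^d\frac{\tau(\kappa_k-\lambda')}{\lambda'+\tau\kappa_k}+\frac{\|\boldsymbol\Pi_J\mathbf D\boldsymbol\Pi_J\|_*}{(1-\tau)\lambda'}.$$
Since $\tau\sim\rho\lambda$, $\kappa_k\sim(\pi k)^{-2}$ and $1-\theta_k\ge\delta$, the sum is at most $\{1+C\epsilon+o(1)\}R_n/2$. Step 1 and (S.9) now give
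$$E\,\ell(\widehat{\mathcal S}_c)\le\{1+C\epsilon+o(1)\}R_n.$$
Let $\epsilon\downarrow0$. Together with Section S3, this proves statements 1 and 2.

The estimate $\widehat{\mathcal S}$ uses the leading eigenvectors of $\mathbf C+\tau\mathbf K\succeq\mathbf C$. This matrix has at least as many eigenvalues in $[\lambda',\infty)$ as $\mathbf C$ does. On the span of the corresponding eigenvectors, the quadratic form of $\mathbf C$ is at least $\lambda'-\tau$. If $\rho\to0$, this exceeds $(1-6\epsilon)\lambda$ for large $n$. The same argument with this value in place of $\lambda'$ proves statement 3. ∎

### S5. Proof of Example 1

Here $\lambda\to0$ and $n\lambda\to\infty$. Consider any sequence of laws in $\mathcal P_2$. Lemma 2 gives $\|\boldsymbol\Delta_z\|^2=o_p(\lambda)$, and Lemma 4 with $J=1$ gives $\|\mathbf D\|=o_p(\lambda)$. By Lemma 1, the rank-one matrix $\mathbf S$ and the matrix $\mathbf Q$ satisfy
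$$s:=\|\mathbf S\|\ge\{1-o_p(1)\}\lambda,\qquad b:=\|\mathbf Q\|\le\{\rho_0/\pi^2+o_p(1)\}\lambda.$$

Let $\mathbf v$ be the leading unit eigenvector of $\mathbf S+\mathbf Q$, with eigenvalue $\mu\in[s,s+b]$. Put $t=\mathbf v^{\rm T}\mathbf S\mathbf v$ and $u=\mathbf v^{\rm T}\mathbf Q\mathbf v$, so that $\mu=t+u$. By (S.6), on $\mathcal E$,
$$\ell(\widehat{\mathcal S})=\{2+o(1)\}\,u/(t+u).$$

Suppose $\rho_0<\pi^2$. Then $b<s$ with probability tending to one. We have
$$st=\|\mathbf S\mathbf v\|^2=\|\mu\mathbf v-\mathbf Q\mathbf v\|^2\le\mu(t-u)+bu,$$
so $u/t\le(\mu-s)/(\mu-b)\le b/s$. The loss is bounded, and hence the limiting maximum risk is at most $2\rho_0/(\rho_0+\pi^2)$. Theorem 3 gives the reverse inequality.

Suppose $\rho_0>\pi^2$. Fix an integer $l$ with $1+\rho_0/(\pi l)^2<\rho_0/\pi^2$, and put $\theta=\pi^2l^2\lambda$. Let $Y$ be uniform on $(0,1)$, and let
$$z=(2\theta)^{1/2}\cos(\pi lY)+(1-\theta)^{1/2}\varepsilon,$$
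where $(\varepsilon,\mathbf w)$ is standard normal and independent of $Y$. As in Lemma 3, this law is in $\mathcal P_2$ for large $n$. The $z$-coordinate of $\mathbf m(y)$ is $(2\lambda)^{1/2}\sin(\pi ly)$.

Let $\mathbf a$ be the $l$th eigenvector of $\mathbf K$. The Glivenko–Cantelli theorem gives, in spectral norm,
$$\mathbf S/\lambda=\mathbf a\mathbf a^{\rm T}+o_p(1),\qquad(\mathbf S+\mathbf Q)/\lambda=\mathbf a\mathbf a^{\rm T}+\rho_0\mathbf K+o_p(1).$$
By the choice of $l$, the leading eigenvector of $\mathbf a\mathbf a^{\rm T}+\rho_0\mathbf K$ is that of $\mathbf K$. It is orthogonal to $\mathbf a$, and its eigengap is bounded away from zero. Thus $t=o_p(\lambda)$, while $t+u\ge s$. Therefore $\ell(\widehat{\mathcal S})\to2$ in probability. ∎
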